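# Outlier-Robust Clustering of Non-Parametric Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an outlier-robust algorithm that clusters mixtures of $k$ non-Gaussian distributions on $\mathbb R^d$ under separation in total variation (TV) distance. The components need no parametric form and may all have the same mean and covariance. We only require that their Gaussian tilts have bounded covariance. This holds for all strongly log-concave distributions, all rotated product distributions with bounded coordinates, and high-temperature Ising models.

Fix any $\sigma>0$, and suppose the components remain at TV distance $1-\exp(-\mathrm{poly}(k/\eta))$ after adding $N(0,\sigma^2I)$ noise. Given an $\epsilon$-corrupted sample, our algorithm misclassifies at most an $\epsilon+\eta$ fraction of the points, in time $d^{\mathrm{poly}(k/\eta)\log^2d}$. We show that $d^{\Omega(\log d)}$ samples are necessary, even for two components and no outliers.

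The clustering theorem follows from a list-decoding algorithm that estimates an entire distribution. When only an $\alpha$ fraction of the input comes from $\mu$, it outputs $O(1/\alpha)$ samplers. One of them is within Wasserstein distance $O_\sigma(\alpha^{-2})$ of $\mu*N(0,\sigma^2I)$, independently of the dimension.

## 1 Introduction

Robust statistics can now efficiently estimate means, covariances and higher moments with errors that do not grow with the dimension [DKK+16, KSS18], in some cases even when most of the input is adversarial [CSV17, DKS18, IK22]. Clustering is one of its main applications. Bakshi and Kothari [BK20], and independently Diakonikolas, Hopkins, Kane and Karmalkar [DHKK20], robustly clustered mixtures of Gaussians that are far apart in TV distance. This is the right kind of assumption, because without it even someone who knows the components cannot classify the points.

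**Parameter separation versus TV separation.** The algorithm of [BK20] also handles certifiably hypercontractive and anti-concentrated distributions. For these it requires separated *means or covariances*. For Gaussians the two kinds of separation agree, but in general they do not. The uniform distribution on $\{\pm1\}^d$ has the same mean and covariance as $N(0,I)$, yet the two have exponentially small overlap after adding any fixed amount of noise.

In this paper we obtain outlier-robust clustering under TV separation for a large non-parametric class. The statistic that distinguishes two components is unknown and need not have bounded degree. The algorithm has to find it without labels, among a constant fraction of outliers.

**Techniques.** We learn a generative model for each cluster, one noise level at a time. The part of the model learned so far encodes every data point as a vector that is roughly Gaussian for inliers. In these coordinates the next part of the model is close to a low-degree polynomial. The Gaussian measure also serves as a clean reference against which we can check that a test is Lipschitz, and hence safe to use for removing outliers.

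### 1.1 Our Results

Write $\mu^\sigma=\mu*N(0,\sigma^2I)$. We make one analytic assumption, familiar from stochastic localization [ES22, CE22].

**Definition 1.1 (Tilt-Stable Distributions).** Let $\mu$ be a distribution on $\mathbb R^d$ with finite Laplace transform. For $t\ge0$ and $y\in\mathbb R^d$, let $\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\mu(dx)$. We call $\mu$ *tilt-stable* if $\mathrm{Cov}(\mu_{t,y})\preceq I$ for all $t,y$.

Section 6 gives examples. They include discrete distributions and Gaussians truncated to arbitrary convex sets.

An *$\epsilon$-corruption* of a sample is obtained by letting an adversary inspect it and replace an $\epsilon$ fraction of its points.

**Theorem 1.2 (Main Result, Outlier-Robust Clustering).** *Let $\sigma,\alpha\in(0,1]$, $0<\eta\le\alpha/5$ and $\epsilon\le\alpha/4$. Let $\mu_1,\dots,\mu_k$ be tilt-stable, with*
$$d_{TV}(\mu_a^\sigma,\mu_b^\sigma)\ge1-\exp\!\big(-C_\sigma\alpha^{-4}\eta^{-1}\big)\qquad(a\ne b).$$
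*Let $X=C_1\cup\dots\cup C_k$ have size $n\ge\exp\big(C_\sigma\alpha^{-8}\eta^{-2}\log^3\frac d{\alpha\eta}\big)$, where $C_a$ consists of at least $\alpha n$ i.i.d. draws from $\mu_a$. There is a $\mathrm{poly}(n)$-time algorithm that takes an $\epsilon$-corruption of $X$ and outputs disjoint sets $\hat C_1,\dots,\hat C_k$. With probability at least $0.99$, after relabeling, each $\hat C_a$ contains all but $\eta|C_a|$ of the uncorrupted points of $C_a$.*

**List-decoding a distribution.** Earlier list-decoding algorithms recover a mean, a covariance or a similar parameter. Ours recovers the whole smoothed distribution, still with dimension-free error.

**Theorem 1.3 (List-Decodable Distribution Estimation).** *Fix $\sigma\in(0,1]$. Suppose that an $\alpha$ fraction of $n\ge d^{\mathrm{poly}(1/\alpha)\log^2d}$ points are i.i.d. from a tilt-stable $\mu$, and the rest are arbitrary. A $\mathrm{poly}(n)$-time algorithm outputs at most $4/\alpha$ distributions, each an explicit polynomial image of a Gaussian. With probability at least $0.99$, one of them satisfies*
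$$W_2(\hat\mu,\mu^\sigma)\le C_\sigma\alpha^{-2}.$$

Thus a single member of the list gives the expectation under $\mu^\sigma$ of *every* $1$-Lipschitz function to within a constant. For comparison, the empirical measure of $2^{o(d)}$ clean Gaussian samples has $W_2$ error $\Omega(\sqrt d)$.

The quasi-polynomial cost cannot be avoided.

**Theorem 1.4 (Lower Bound).** *Fix $\sigma\in(0,1]$. Consider equal mixtures of two tilt-stable distributions with $d_{TV}(\mu_1^\sigma,\mu_2^\sigma)=1-o(1)$. Any algorithm that uses at most $d^{c\log d/\sigma^2}$ uncorrupted samples misclassifies an expected $\frac12-o(1)$ fraction of the points on some such mixture.*

**Discussion.**

*The noise is necessary.* A hyperplane through the origin cuts $N(0,I)$ into two tilt-stable distributions at TV distance $1$. Their mixture does not depend on the hyperplane, so it cannot be clustered.

*Moment conditions are not enough.* The uniform distribution on $e^{\sqrt d}$ Gaussian samples inherits the bounded-degree certificates of [BK20]. It is TV-separated from $N(0,I)$ after any fixed noise. Yet it cannot be told from $N(0,I)$ until a sample repeats.

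*Limitations.* The noise is measured on a scale common to all components, so our theorem does not subsume [BK20] for ill-conditioned Gaussians. Not every log-concave distribution is tilt-stable. Our $C_\sigma$ is doubly exponential in $\sigma^{-2}$, and we have not optimized the powers of $\alpha$ and $\eta$.

### 1.2 Related Work

For Gaussians, [BK20] has been extended to overlapping components [BDJ+22], to list decoding [IK22], and to faster algorithms in special cases [ABB+24]. Certificates of anti-concentration and of moment bounds are known for wider classes [BKR+24, DHPT25, Sto26]. The resulting clustering theorems assume separated means or covariances.

The closest non-parametric work is the preprint [P26a]. It shows, for a related class, that distributions with nearly equal low-degree moments are close after Gaussian smoothing. Polynomial approximation under similar measures is studied in [P26b, CGMV26]. To our knowledge, no previous algorithm running in subexponential time achieves the guarantee of Theorem 1.2 or Theorem 1.3, even for strongly log-concave distributions.

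We borrow several tools:

- The noise process is Eldan's stochastic localization [Eld13, EM22], and our true model discretizes the Brownian transport map [MS24].
- Learning denoisers by polynomial regression appears in [GKL24, CKS24].
- Our subroutine that filters or splits is a vector-valued multifilter [DKS18, DKK20].
- Semidefinite relaxations of variance tests appear in [SCV18].
- The polynomials used in Appendix A appear in [LL22], and related bounds on derivatives of tilts appear in [BKL26].

## 2 Overview

**Why not filter with polynomials of the data?** A filter needs test functions that are known to concentrate on the inliers. The usual hypercontractivity bounds for degree-$m$ polynomials lose a factor exponential in $m$. Here $m$ has to grow with $d$, so this loss overwhelms a dimension-free separation. Lipschitz tests lose nothing, but we cannot search over all of them. We also cannot require a polynomial to be Lipschitz on the input, since the one we need may be huge on the outliers.

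**Gaussian coordinates.** Reveal $x\sim\mu$ gradually through Gaussian noise. If each new observation is centered by the current posterior mean, the resulting sequence is essentially standard Gaussian. The posterior mean at step $j$ is a function $F_j$ of this sequence. Tilt-stability makes $F_j$ Lipschitz and extremely close to a polynomial of polylogarithmic degree.

We learn $F_0,F_1,\dots$ in order. Centering with our estimates gives each data point a *code* $w$. The estimates have errors much larger than $1$, so inlier codes are far from Gaussian in TV distance. However, their density relative to the Gaussian is at most quasi-polynomial outside a rare event. Since the polynomial approximation is even more accurate than that, properties checked on Gaussian samples transfer to the inliers.

**Halving the error.** Suppose our estimate $a_j$ of $F_j$ has error $r$. We consider statistics $\langle\psi(w),x-a_j(w)\rangle$, where $\psi$ is a nearly Lipschitz polynomial map of norm at most $r$. On inliers, such a statistic is centered near $\langle\psi,F_j-a_j\rangle$, which can be as large as $r^2$. It fluctuates by only $O_\sigma(r)$.

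A convex program searches for statistics with large variance on the data, and we use them to filter or split. When none remains, the empirical means determine $F_j$ to within $r/2$.

**Accumulated error.** There are polynomially many steps, but past errors affect the present only through their time integrals. We let the allowed error double after each time block of constant length. There are $O_\sigma(1)$ blocks, so the final error is dimension-free.

## 3 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for operator norms, and $D$ for the derivative. The standard Gaussian measure in any dimension is $\gamma$. The norm and inner product of $L^2(\gamma)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\gamma$. Constants $C$ are absolute, and constants $C_\sigma$ depend only on $\sigma$. Running times count arithmetic operations.

**Fact 3.1 (Standard Inequalities).**

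1. (Brascamp–Lieb; see [BGL14].) If $V-\lambda|x|^2/2$ is convex, the density $e^{-V}$ satisfies $\mathrm{Var}f\le\lambda^{-1}\mathbb E|\nabla f|^2$.
2. (Talagrand; see [BGL14].) $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
3. (Convexity of KL.) $\mathrm{KL}(\mu^\sigma\|\nu^\sigma)\le W_2(\mu,\nu)^2/2\sigma^2$.
4. (Bretagnolle–Huber.) $1-d_{TV}\ge\frac12e^{-\mathrm{KL}}$.

**Fact 3.2 (Maurey–Pisier [Pis86]).** Let $h$ be a locally Lipschitz, integrable, vector-valued function, and let $\Phi\ge0$ be convex. For independent $z,z'\sim\gamma$,
$$\mathbb E\,\Phi(h(z)-\mathbb Eh)\le\mathbb E\,\Phi\big(\tfrac\pi2Dh(z)z'\big).$$

**Lemma 3.3.** *If $g$ is scalar and $\mathbb E_\gamma(|\nabla g|-\lambda)_+^2\le\zeta$, then for all $s\ge0$,*
$$\mathbb E_\gamma(|g-\mathbb E_\gamma g|-s)_+^2\le5\lambda^2e^{-s^2/5\lambda^2}+5\zeta.$$

*Proof.* Let $N\sim N(0,1)$. By Fact 3.2, the left side is at most $2\mathbb E(\frac\pi2\lambda|N|-s)_+^2+\frac{\pi^2}2\zeta$. Now use $\mathbb E(c|N|-s)_+^2\le c^2e^{-s^2/2c^2}$. ∎

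### 3.1 Models and Codes

Let $T=\sigma^{-2}$ and divide $[0,T]$ into $J$ steps of length $\tau\le1/2$. Given a point $x$ and independent standard Gaussian vectors $g_0,\dots,g_{J-1}$, define its *path* by
$$y_0=0,\qquad y_{j+1}=y_j+\tau x+\sqrt\tau g_j.$$
If $x\sim\mu$, then $y_J/T\sim\mu^\sigma$. The law of $x$ given $y_1,\dots,y_j$ is $\mu_{j\tau,y_j}$. Let $b_j(y_j)$ be its mean. The derivative of $b_j$ is the covariance of a tilt, so $b_j$ is $1$-Lipschitz.

A *model* is a sequence of $\mathbb R^d$-valued functions $a_j$ of $w=(w_0,\dots,w_{J-1})\in\mathbb R^{dJ}$, where $a_j$ depends only on $w_{<j}$. It maps $w$ bijectively to the path
$$y^a_j(w)=\sum_{i<j}\big(\tau a_i(w)+\sqrt\tau w_i\big).$$
The *code* of a path is its preimage. For the path of $x$, the code is computed by
$$w_j=g_j+\sqrt\tau\,(x-a_j(w_{<j})).$$

The *true model* of $\mu$ is defined recursively by $F_j(w)=b_j(y^F_j(w))$. We call $y^F(z)$, for $z\sim\gamma$, the *ideal path*. Set $\Lambda=8\sqrt Te^{8T}$.

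**Lemma 3.4 (Polynomial Approximators; see Appendix A).** *The maps $F_j$ and $y_j^F$ are $\Lambda$-Lipschitz. Let $\bar F_j$ be the degree-$m$ Hermite truncation of $F_j$. If $m\ge8l^2\Lambda^2$ for an integer $l\ge1$, then*
$$\|F_j-\bar F_j\|^2\le\mathbb E_\gamma|D(F_j-\bar F_j)|^2\le md\,4^{-l}.$$

**Lemma 3.5 (Real and Ideal Paths).** *Let $Z_j$ be the density of $(y_1,\dots,y_j)$ for $x\sim\mu$, relative to the ideal path. For $x\sim\mu$,*
$$\Pr[\max_jZ_j>2]\le2(e^{T\tau d}-1).$$
*If $2T\tau d\le\Lambda^{-2}$, then $\|F_j-\mathbb E_\mu x\|\le2\sqrt d$, and the law of $y_J^F(z)/T$ is within $W_2$ distance $1$ of $\mu^\sigma$.*

*Proof.* Encode the real path using $F$. Given the past, the next code block is $g+\sqrt\tau V$, where $V$ is a centered tilt of $\mu$. Tilt-stability gives $\mathbb Ee^{\langle\theta,V\rangle}\le e^{|\theta|^2/2}$. For an independent copy $V'$, the density of this block relative to $\gamma$ has second moment
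$$\mathbb Ee^{\tau\langle V,V'\rangle}\le\mathbb Ee^{\tau^2|V|^2/2}=\mathbb Ee^{\tau\langle g,V\rangle}\le\mathbb Ee^{\tau^2|g|^2/2}\le e^{\tau^2d}.$$
So under the ideal law, $Z_j$ is a martingale with $\mathbb EZ_J^2\le e^{T\tau d}$. Stop it when it first exceeds $2$, and use $Z\le2(Z-1)^2$ for $Z\ge2$. This proves the first claim.

The code has KL divergence at most $T\tau d$ from $\gamma$, and therefore $W_2$ distance at most $1/\Lambda$. The other claims follow from the Lipschitz bounds and $\mathbb E|b_j(y_j)-\mathbb Ex|^2\le d$. ∎

## 4 Outlier-Robust Clustering of Tilt-Stable Distributions

The following theorem contains both of our algorithmic results.

**Theorem 4.1.** *Let $\sigma,\alpha\in(0,1]$, $0<\eta\le1/16$ and $n\ge\exp\big(C_\sigma\alpha^{-8}\eta^{-2}\log^3\frac d{\alpha\eta}\big)$. Given $n$ points, Algorithm 4.3 runs in time $\mathrm{poly}(n)$. It outputs at most $4/\alpha$ pairs $(\hat C,\hat\mu)$, with disjoint sets $\hat C$.*

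*Suppose a set $S$ of at least $\alpha n$ input points was drawn i.i.d. from a tilt-stable $\mu$, and at most $|S|/4$ of them were then replaced. With probability at least $1-\alpha/100$, some output pair has both of these properties:*

1. *$\hat C$ contains all but $4\eta|S|$ of the unreplaced points of $S$.*
2. *$W_2(\hat\mu,\mu^\sigma)\le C_\sigma\alpha^{-2}\eta^{-1/2}$.*

Theorem 1.3 is the case $\eta=1/16$.

*Proof of Theorem 1.2.* Run the algorithm with parameters $\sigma/\sqrt2$ and $\eta/4$, and apply Theorem 4.1 to every $C_a$. Suppose two clusters were served by the same pair. Their smoothed distributions would then be within $W_2$ distance $O_\sigma(\alpha^{-2}\eta^{-1/2})$. Adding the other half of the noise and using Fact 3.1(3–4) contradicts the TV separation.

So there are $k$ distinct designated sets, each of size greater than $\alpha n/2$. Any other output set has size at most $(\epsilon+\eta)n<\alpha n/2$. Return the $k$ largest sets. ∎

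### 4.1 Algorithm

**Parameters.** Let $c_0$ be a small absolute constant and let $\Lambda_1=3T\Lambda$.

- The block length $\Delta$ is the largest number at most $c_0^2/\Lambda_1^2$ for which $T/\Delta$ is an integer.
- The number of steps $J$ is the least multiple of $T/\Delta$ with $T\tau d\le\eta/(10\Lambda^2)$.
- The constant $\kappa=\kappa(\sigma)\ge\Delta^{-1/2}$ is supplied by Lemma 4.5.

Set
$$\Theta=60\alpha^{-3/2}\eta^{-1/2},\qquad\rho_0=400\kappa\Theta/\sqrt\alpha,\qquad\rho_j=2^{\lfloor j\tau/\Delta\rfloor}\rho_0,$$
$$B=C_\sigma\Big(\frac d{\alpha\eta}\Big)^{20},\quad\delta=B^{-10},\quad L=\lceil2000\Delta\rho_J^2\log B\rceil,\quad\xi=e^{-10L},\quad m=\lceil800\Lambda^2L^2\rceil.$$
Here $\rho_j$ is the error allowed at step $j$. Choose the constant in $B$ so that $B/100$ exceeds each of $dJ$, $m$, $\sqrt d\rho_J$ and $\Lambda_1^2L$.

Note that $\Delta\rho_0^2\ge1$. The assumption on $n$ gives $n\ge B^{Cm}$.

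**Constraint system.** At step $j$ we work with polynomial maps $\mathbb R^{dj}\to\mathbb R^d$ of degree at most $m$.

**Definition 4.2 (Admissible Maps and Tests).** The *defect* of a map $a$ is $\mathbb E_\gamma(\|Da\|_{op}-\Lambda)_+^2$. The map is *admissible* if its defect is at most $\xi$.

For a tuple of maps $\Psi=(\psi_1,\psi_2,\dots)$, regard $\Psi(w)$ as the matrix with rows $\psi_l(w)$. Put
$$\lambda_\Psi^2=\max\Big\{\Big\|\sum_lD\psi_lD\psi_l^\top\Big\|_{op},\ \Big\|\sum_lD\psi_l^\top D\psi_l\Big\|_{op}\Big\}.$$
We call $\Psi$ an *$r$-test* if $\|\Psi\|\le r$ and $\mathbb E_\gamma(\lambda_\Psi^2-8\Lambda^2)_+\le16\xi$. It is *strict* if the last bound holds with $8\xi$.

Lemma 3.4 with $l=10L$ shows that $\bar F_j$ has defect at most $\xi/2$ and $\|F_j-\bar F_j\|\le1$. A difference of two admissible maps that has norm at most $r$ is a strict $r$-test, because $(\lambda^2-8\Lambda^2)_+\le2(\lambda-2\Lambda)_+^2$.

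**Filtering and splitting.** A *branch* of the algorithm holds weights $v_i\in[0,1]$ and a partial model. For vectors $f_i$ with weighted mean $\bar f$, their *scatter* is $\sum_iv_i|f_i-\bar f|^2$. We call the following subroutine when the scatter exceeds $\Theta^2s^2n$.

> **Reduce$(f,s)$.** Let $K$ be the set of those $f_i$ for which the ball of radius $4s$ about $f_i$ has weight at least $\alpha n/4$. Let $d_i=\mathrm{dist}(f_i,K)^2$.
>
> 1. If $K$ is empty, discard the branch.
> 2. Otherwise, if $\sum_iv_id_i\ge9s^2n/\eta$, *filter*: multiply each positive weight $v_i$ by $1-d_i/\max_{l:v_l>0}d_l$.
> 3. Otherwise, *split*. Take $p,p'\in K$ at maximum distance. Find $t\in(0,|p-p'|)$ such that $\big||q-p|-t\big|\ge4s/\sqrt{\alpha\eta}$ for all $q\in K$. Create two branches, keeping the weights with $|f_i-p|\le t$ and with $|f_i-p|>t$ respectively.

After a split, both branches continue from the same point of the computation.

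> **Algorithm 4.3 (Clustering by Learning Generative Models).**
>
> **Given:** Points $x_1,\dots,x_n$.
>
> **Output:** One pair $(\hat C,\hat\mu)$ for each surviving branch.
>
> **Operation:**
>
> 1. Draw the path of every point, once. Start one branch with all weights equal to $1$.
> 2. With $f_i=x_i$ and $s=\sqrt{2d}$, call Reduce while the scatter exceeds $\Theta^2s^2n$. Let $\hat x$ be the weighted mean.
> 3. For $j=0,\dots,J-1$, compute the codes $w^{(i)}=w^{(i)}_{<j}$. Give weight zero to points with $|w^{(i)}|>B$ or $|x_i-\hat x|>2B$. Initialize $a_j=\hat x$. Let $q=\lceil\log_2(2\sqrt d)\rceil$. For $r=2^q\rho_j,2^{q-1}\rho_j,\dots,2\rho_j$, set $s=\kappa r$ and do the following.
>    - **(a)** Search for an $r$-test whose values $f_i^\Psi=\Psi(w^{(i)})(x_i-a_j(w^{(i)}))$ have scatter greater than $\Theta^2s^2n$. If one is found, call Reduce and repeat (a).
>    - **(b)** Maximize $\bar f^\psi-\frac12\|\psi\|^2$ over single maps $\psi$ with $\|\psi\|\le r$ and $a_j+\psi$ admissible. Replace $a_j$ by $a_j+\psi$.
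> 4. Output the support $\hat C$ of the weights and the law $\hat\mu$ of $y^a_J(z)/T$ for $z\sim\gamma$.

**Solving the programs.** Identify each map with its vector of $B^{O(m)}$ Hermite coefficients. Step (b) is a convex program. In step (a), the scatter and $\|\Psi\|^2$ are linear in the positive semidefinite matrix $\sum_l\psi_l\psi_l^\top$, and $\lambda_\Psi^2$ is convex in it. So (a) is a convex program too.

The domains have radius $B^{O(m)}$. The integrands in the constraints are Lipschitz in the program variables, with constants of $L^2(\gamma)$ norm $B^{O(m)}$. Hence $B^{O(m)}$ Gaussian samples approximate all the constraints uniformly to within $\xi/10$, with probability at least $1-\alpha/200$. The ellipsoid method then gives the following guarantees in time $\mathrm{poly}(n)$, and we use only these.

- When (a) stops, every strict $r$-test has scatter at most $2\Theta^2s^2n$.
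- Step (b) returns a feasible $\psi$. Its value is within $1$ of that of any feasible $\psi'$ for which $a_j+\psi'$ has defect at most $\xi/2$.

This slack also lets us keep all model coefficients, including $\hat x$, on a fixed grid of spacing $B^{-O(m)}$.

### 4.2 Analysis of the Algorithm

The first lemma says that Reduce preserves any large set on which its input is concentrated.

**Lemma 4.4 (Reduce Preserves Clusters).** *Reduce is well defined. There are at most $4/\alpha$ branches and $O(n)$ calls.*

*Let $S'\subseteq S$ with $|S|\ge\alpha n$ and $|S'|\ge(\frac12+2\eta)|S|$. Say a call is centered at $c$ if $\sum_{i\in S'}|f_i-c|^2\le s^2|S|$. Follow a branch from the root, choosing at each split the side that contains $c$. As long as all its calls are centered and no other step removes weight from $S'$, this branch survives and loses at most $2\eta|S|$ weight from $S'$.*

Now fix $\mu$, and let $\rho_j\le r\le4\sqrt d\rho_j$. Call an admissible partial model $(a_0,\dots,a_j)$ *$r$-accurate* if
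$$\|a_i-\bar F_i\|\le\rho_i\quad(i<j),\qquad\|a_j-\bar F_j\|\le r.$$
Its *drift errors* are $e_i(w)=b_i(y_i^a(w))-a_i(w)$. Let $Q$ be the law of the code $w_{<j}$ of the ideal path under this model.

The next lemma is the main technical step. We prove it in Section 5.

**Lemma 4.5 (Tests Concentrate on a True Cluster).** *For every $r$-accurate model there is a set $\mathcal G\subseteq\{|w|\le B\}$, depending only on $\mu$ and the model, with $Q(\mathcal G^c)\le3\delta$. Every $r$-test $\Psi$ has a center $c_\Psi$, with $|c_\Psi|\le B^2$, such that:*

1. *$\mathbb E_Q\big[(|\Psi|^2+|\Psi e_j-c_\Psi|^2)\mathbf 1_{\mathcal G}\big]\le\kappa^2r^2/3$.*
2. *If $\Psi$ is a single map $\psi$, then $|c_\psi-\langle\psi,\bar F_j-a_j\rangle_\gamma|\le r^2/100$.*

**Lemma 4.6 (Typical Samples Are Good; see Appendix B).** *With probability at least $1-\alpha/200$, the original points of $S$ and their paths have the following properties.*

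1. *There is $S_0\subseteq S$ with $|S\setminus S_0|\le\eta|S|$ and $\sum_{S_0}|x_i-\mathbb E_\mu x|^2\le2d|S|$, on which $|x_i-\mathbb E_\mu x|\le B$.*
2. *For every $r$-accurate model $a$ on the grid, the set $S_a=\{i\in S_0:w^{(i)}\in\mathcal G\}$ satisfies $|S_0\setminus S_a|\le7\delta|S|$. For every $r$-test,*
$$\sum_{i\in S_a}|f_i^\Psi-c_\Psi|^2\le\kappa^2r^2|S|.$$

*Proof of Theorem 4.1.* The running time and list size follow from Lemma 4.4. Condition on Lemma 4.6 and on the guarantees for the convex programs.

At most $B^3$ models occur during the run. Let $S'$ consist of the unreplaced points of $S_0$ that lie in $S_a$ for every accurate model $a$ that occurs. It omits at most $(\eta+7B^3\delta)|S|\le2\eta|S|$ unreplaced points. In particular, $|S'|\ge(\frac12+2\eta)|S|$.

Follow the branch in Lemma 4.4. We show by induction that its model is $r$-accurate throughout round $r$. While this holds, Lemma 4.6 shows that all calls are centered, and the norm cutoffs in Step 3 remove no point of $S'$. Thus $S'$ keeps weight at least $|S|/2\ge\alpha n/2$.

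Suppose values $f_i$ are centered at $c$ and have scatter at most $2\Theta^2s^2n$. The triangle inequality in the weighted $\ell_2$ norm on $S'$ gives
$$|\bar f-c|\le4\Theta s/\sqrt\alpha.\tag{4.1}$$

**Initialization.** Applied at the end of Step 2, (4.1) gives $|\hat x-\mathbb E_\mu x|\le\rho_0\sqrt d$. By Lemma 3.5, $\|\hat x-\bar F_j\|\le2\rho_0\sqrt d\le2^q\rho_j$. So the first round of each step starts with an accurate model.

**Halving.** Consider step (b), and let $\psi^*=\bar F_j-a_j$. This map is feasible, and $\bar F_j$ has defect at most $\xi/2$. Every feasible $\psi$ is a strict test. By (4.1), the choice of $\rho_0$, and Lemma 4.5(2),
$$|\bar f^\psi-\langle\psi,\psi^*\rangle_\gamma|\le r^2/50.$$
The objective is therefore within $r^2/50$ of $\frac12\|\psi^*\|^2-\frac12\|\psi-\psi^*\|^2$. Comparing the returned $\psi$ with $\psi^*$ gives
$$\tfrac12\|\psi-\psi^*\|^2\le r^2/25+1\le r^2/8.$$
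The new error is at most $r/2$, which completes the induction.

**Output.** The branch loses at most $2\eta|S|$ weight from $S'$, which proves the first property. For the second,
$$\frac{\|y^a_J-y^F_J\|}T\le\frac\tau T\sum_j\|a_j-F_j\|\le\rho_J+1.$$
Lemma 3.5 now gives $W_2(\hat\mu,\mu^\sigma)\le\rho_J+2\le C_\sigma\alpha^{-2}\eta^{-1/2}$. ∎

### 4.3 Proof of Lemma 4.4

Put $h=4/\sqrt{\alpha\eta}\ge16$. A subset of $K$ with pairwise distances greater than $8s$ has at most $4/\alpha$ elements. So $K$ is covered by at most $4/\alpha$ balls of radius $8s$. The forbidden values of $t$ therefore have total length at most
$$\frac4\alpha(16+2h)s\le48\alpha^{-3/2}\eta^{-1/2}s.$$
If $|p-p'|$ were no larger than this, failure of the filtering condition would give $\sum_iv_i|f_i-p|^2\le\Theta^2s^2n$. That contradicts the lower bound on the scatter, so $t$ exists.

The balls of radius $4s$ about $p$ and $p'$ lie on opposite sides of the split. Both new branches thus start with weight at least $\alpha n/4$. Their supports are disjoint, so there are at most $4/\alpha$ branches. Each filter sets a positive weight to zero, so there are at most $n$ filters.

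Now consider a centered call at which $S'$ has weight at least $|S|/2$. By Markov's inequality, at least $|S|/4$ of this weight is within $2s$ of $c$. Hence $K$ contains a point within $2s$ of $c$, and the branch survives.

It follows that $\sum_{S'}d_i\le9s^2|S|$. So at most an $\eta|S|/n$ fraction of the weight removed by a filter belongs to $S'$. All filters together remove at most $\eta|S|$ from $S'$.

At a split, $c$ is at distance at least $(h-2)s\ge hs/2$ from the dividing sphere. At most $4|S|/h^2=\alpha\eta|S|/4$ points of $S'$ are on the other side. All splits together remove at most $\eta|S|$.

The weight of $S'$ therefore stays at least $|S|/2$, as the argument requires. ∎

## 5 Concentration of Tests on a True Cluster

We now prove Lemma 4.5. Fix an $r$-accurate model. All functions in this section are defined on $\mathbb R^{dj}$.

The law $Q$ is generated from $z\sim\gamma$ by
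$$w_i=z_i+\sqrt\tau\,e_i(w_{<i}).\tag{5.1}$$
So the density of $w_{<i}$ relative to $\gamma$ is
$$R_i=\exp\Big(\sqrt\tau\sum_{l<i}\langle e_l,w_l\rangle-\tfrac12H_i\Big),\qquad H_i=\tau\sum_{l<i}|e_l|^2.$$
Write $R=R_j$. Call a quantity *negligible* if it is at most $B^{100}e^{2L}\sqrt\xi$. Since $L\ge2000\log B$, such a quantity is far below $\delta$.

Let $\omega=\max_{i\le j}(\|Da_i\|_{op}-\Lambda)_+$. Admissibility and the Lipschitz bound on $b_i$ give
$$\mathbb E_\gamma\omega^2\le J\xi,\qquad\|De_i\|_{op}\le\sqrt T+(1+T)(\Lambda+\omega)\le\Lambda_1(1+\omega).\tag{5.2}$$

Next, $|b_i(y_i^a)-F_i|\le|y_i^a-y_i^F|\le\tau\sum_{l<i}|a_l-F_l|$. The radii $\rho_l$ double from block to block, so
$$\|e_i-(\bar F_i-a_i)\|\le1+4\Delta\rho_i.\tag{5.3}$$
In particular, $\|e_i\|\le2\rho_i$ for $i<j$, and $\|e_j\|\le2r$.

### 5.1 Comparing Codes with the Gaussian

**Lemma 5.1 (Density of Codes).** *If $\ell\ge1$ and $200\ell\Delta\rho_j^2\le2L$, then*
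$$Q(\log R>200\ell\Delta\rho_j^2)\le e^{-\ell}+\delta.$$
*In particular, $Q(\log R>L)\le2\delta$.*

*Proof.* Let $p(i)=\lfloor i\tau/\Delta\rfloor$ be the block of step $i$. For $p\le p(j)$, set
$$\theta_p=100\ell\Delta\rho_0^24^p\le L,\qquad g_p^2=\tau\sum_{i<j:\,p(i)=p}|e_i|^2.$$
Then $\|g_p\|\le\sqrt{\theta_p}/5$ and $\theta_p\ge100$. By (5.2), $|\nabla g_p|\le c_0(1+\omega)$.

If $g_p^2>\frac34\theta_p$, then $g_p-\mathbb E_\gamma g_p\ge\frac12\sqrt{\theta_p}+1$. For $c_0^2\le1/60$, Lemma 3.3 therefore gives
$$\gamma\big(g_p^2>\tfrac34\theta_p\big)\le e^{-3\theta_p}+5J\xi.$$

Let $i^*$ be the first $i<j$ with $H_{i+1}>\theta_{p(i)}$, if there is one. This is a stopping time, since $H_{i+1}$ depends only on $w_{<i}$. If $i^*$ lies in block $p$, then $H_{i^*}\le\theta_p$ and $g_p^2>\frac34\theta_p$.

Under $\gamma$, the process $R_i^2e^{-H_i}$ is a martingale with mean $1$. By optional stopping and Cauchy–Schwarz,
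$$Q(p(i^*)=p)\le e^{\theta_p/2}\,\gamma(p(i^*)=p)^{1/2}\le e^{-\theta_p}+e^{L/2}\sqrt{5J\xi}.$$

If $i^*$ does not exist, then $H_j\le\theta:=100\ell\Delta\rho_j^2$. On that event,
$$Q(\log R>2\theta,\ H_j\le\theta)\le e^{-2\theta}\,\mathbb E_\gamma[R^2\mathbf 1_{H_j\le\theta}]\le e^{-\theta}.$$
Summing these bounds proves the first claim. For the second, take $\ell=L/(200\Delta\rho_j^2)\ge10\log B$. ∎

Call a scalar function $g$ *nearly Lipschitz* if $\mathbb E_\gamma(|\nabla g|-2\Lambda_1)_+^2\le B^3\xi$.

The functions $|w|$ and $|e_i|$ are nearly Lipschitz. So is $|\Psi|$ for a test $\Psi$, because $\big|\nabla|\Psi|\big|\le\lambda_\Psi$ by Cauchy–Schwarz, and $\mathbb E_\gamma(\lambda_\Psi-\Lambda_1)_+^2\le16\xi$. Likewise, $|\psi\pm e_j|$ is nearly Lipschitz for a single-map test $\psi$.

For a nearly Lipschitz $g$ with mean at most $B/4$, Lemma 3.3 gives
$$\gamma(g>B)\le B^4\xi,\qquad\mathbb E_\gamma(g-B)_+^2\le B^4\xi.\tag{5.4}$$

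**Lemma 5.2 (Transfer).** *Every nearly Lipschitz $g$ satisfies*
$$\mathbb E_Q\big[(g-\mathbb E_\gamma g)^2\mathbf 1_{R\le e^{2L}}\big]\le Cc_0^2\rho_j^2.$$

*Proof.* Let $l(w)=\lceil(\log R)_+\rceil$. Integrating the tail bound of Lemma 5.1 gives $\mathbb E_Q[l\mathbf 1_{R\le e^{2L}}]\le C\Delta\rho_j^2$.

On the set where $l(w)=l$, we have $R\le e^l$. With $s_l^2=40\Lambda_1^2l$, we also have
$$(g-\mathbb E_\gamma g)^2\le2s_l^2+2(|g-\mathbb E_\gamma g|-s_l)_+^2.$$
By Lemma 3.3, the desired expectation is at most
$$C\Lambda_1^2\Delta\rho_j^2+\sum_{l=0}^{2L}e^l\big(40\Lambda_1^2e^{-2l}+10B^3\xi\big).$$
The terms containing $\xi$ are negligible. Finally use $\Delta\rho_j^2\ge1$ and $\Lambda_1^2\Delta\le c_0^2$. ∎

Lemma 5.2 locates the center of a test to within $O(c_0r^2)$. To bound its fluctuations by the much smaller quantity $O_\sigma(r)$, we work with the variable $z$ in (5.1). The map $z\mapsto w$ has bounded derivative only on part of the space, so we introduce a cutoff.

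### 5.2 Proof of Lemma 4.5

**The good set.** Define
$$u=\max\Big\{\omega,\ \frac{\log R}L,\ \frac{|w|}B,\ \max_{i\le j}\frac{|e_i|}B\Big\},\qquad\mathcal G=\{u\le1\},\qquad\chi=\min\{1,(2-u)_+\}.$$
We have $Q(\log R>L)\le2\delta$. Elsewhere $Q\le e^L\gamma$, so (5.2) and (5.4) show that the other failures have negligible probability. Hence $Q(\mathcal G^c)\le3\delta$.

**The cutoff has small gradient.** Almost everywhere, $\nabla\chi$ vanishes unless $1<u<2$. There it is minus the gradient of a function attaining the maximum in $u$.

On $\{u\le2\}$ we have $\|De_i\|_{op}\le3\Lambda_1$ and $|e_i|,|w|\le2B$. So each function in the maximum other than $\omega$ has gradient at most $B^3$. Together they contribute at most $3B^3\delta$ to $\mathbb E_Q|\nabla\chi|$.

For $\omega$, use $|\nabla\omega|\le\max_i|D^2a_i|$. The Hermite expansion gives
$$\mathbb E_\gamma|D^2a_i|^2\le m\,\mathbb E_\gamma|Da_i|^2\le md(\Lambda+1)^2.$$
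Since $\gamma(\omega>1)\le J\xi$, Cauchy–Schwarz bounds this contribution by $e^{2L}(\Lambda+1)\sqrt{Jmd}\sqrt{J\xi}$, which is negligible. Thus
$$\mathbb E_Q|\nabla\chi|\le4B^3\delta.\tag{5.5}$$

**The change of variables.** Differentiate (5.1) in a direction $\dot z$. On $\{u\le2\}$,
$$|\dot w_{<i}|^2\le2|\dot z|^2+18\Lambda_1^2\tau\sum_{l<i}|\dot w_{<l}|^2.$$
The discrete Gronwall inequality gives
$$\|D_zw\|_{op}^2\le2e^{18T\Lambda_1^2}.\tag{5.6}$$

**The variance.** Let $f=\Psi e_j$. By the product rule,
$$|Df|\le\lambda_\Psi|e_j|+\|De_j\|_{op}|\Psi|.$$
On $\{u\le2\}$ this is at most $\Lambda_1|e_j|+2B(\lambda_\Psi-\Lambda_1)_++3\Lambda_1|\Psi|$. The middle term has negligible second moment on that set, since $R\le e^{2L}$ there. Applying Lemma 5.2 to $|e_j|$ and $|\Psi|$ gives
$$\mathbb E_Q[|\Psi|^2\mathbf 1_{u\le2}]\le Cr^2,\qquad\mathbb E_Q[|Df|^2\mathbf 1_{u\le2}]\le C\Lambda_1^2r^2.\tag{5.7}$$

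Let $\tilde f$ be the projection of $f$ onto the ball of radius $B^2$. Put $h=\chi\tilde f$ and $c_\Psi=\mathbb E_Qh$. Then $|c_\Psi|\le B^2$, $|D\tilde f|\le|Df|$, and
$$Dh=\chi D\tilde f+\tilde f\,\nabla\chi^\top.$$

Define $\Phi(v)=|v|^2$ for $|v|\le2B^2$, and $\Phi(v)=4B^2|v|-4B^4$ otherwise. This function is convex and satisfies $\Phi(v+v')\le|v|^2+4B^2|v'|$. Apply Fact 3.2 to $h$ as a function of $z$. By (5.5)–(5.7),
$$\mathbb E_Q|h-c_\Psi|^2\le C_\sigma\Big(\mathbb E_Q[|Df|^2\mathbf 1_{u\le2}]+B^4\,\mathbb E_Q|\nabla\chi|\Big)\le C_\sigma r^2.$$

On $\mathcal G$ we have $|f-h|\le B(|\Psi|-B)_+$, whose second moment is negligible by (5.4). Together with (5.7), this proves part 1, with $\kappa$ depending only on $\sigma$.

**The center.** For a single map $\psi$, let $g_\pm=|\psi\pm e_j|$, so that $f=(g_+^2-g_-^2)/4$. Both $g_\pm$ are nearly Lipschitz, with Gaussian means at most $3r$. By Lemma 3.3, their Gaussian variances are at most $C\Lambda_1^2\le Cc_0^2r^2$. Lemma 5.2 and Cauchy–Schwarz give
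$$\mathbb E_Q\big[|g_\pm^2-\mathbb E_\gamma g_\pm^2|\,\mathbf 1_{\mathcal G}\big]\le Cc_0r^2.$$
Consequently, $\mathbb E_Q[|f-\langle\psi,e_j\rangle_\gamma|\mathbf 1_{\mathcal G}]\le Cc_0r^2$. Combining this with part 1 and (5.3),
$$|c_\psi-\langle\psi,\bar F_j-a_j\rangle_\gamma|\le\kappa r+Cc_0r^2+r(1+4\Delta r).$$
Since $r\ge400\kappa\Theta$ and $\Delta\le c_0^2$, this is at most $r^2/100$ for a small enough absolute constant $c_0$. ∎

## 6 Tilt-Stable Distributions

Tilt-stability is preserved by rotations and translations. If all tilts of $x$ have covariance at most $K^2I$, then $x/K$ is tilt-stable. Rescaling by a constant only changes $\sigma$ by a constant factor.

**Strongly log-concave distributions.** If $V-|x|^2/2$ is convex, possibly with infinite values, every tilt of $e^{-V}$ has the same property. Fact 3.1(1) applies.

**Bounded products.** Suppose the coordinates are independent and each lies in an interval of length $2$. The same holds under every tilt, so the covariance is at most $I$. Each mixture component may use its own unknown orthonormal basis.

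**Ising models.** Let $\mu(x)\propto\exp(\frac12x^\top Ax+\langle h,x\rangle)$ on $\{\pm1\}^d$, where $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-2c$. After adding a multiple of the identity, $cI\preceq A\preceq(1-c)I$.

As in [BB19], the vector $A^{1/2}x+g$, with $g\sim\gamma$, has density proportional to $e^{-|v|^2/2}\prod_i\cosh((A^{1/2}v+h)_i)$. This is $c$-strongly log-concave, so $\mathrm{Cov}(x)\preceq c^{-2}I$. Tilting only changes $h$, and therefore $cx$ is tilt-stable.

**Bounded perturbations.** If $\mu$ is tilt-stable and $1/K\le d\nu/d\mu\le K$, then $\nu_{t,y}\le K^2\mu_{t,y}$. So all tilts of $\nu$ have covariance at most $K^2I$.

## A Polynomial Approximators for the True Model

We prove Lemma 3.4. We view an $l$-th derivative of a map into $\mathbb R^d$ as a linear operator on $l$-tensors equipped with the Frobenius norm.

**Derivatives of the posterior mean.** We claim that
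$$\|D^lb_j\|_{op}\le2^{l+1}l!\qquad(l\ge1).\tag{A.1}$$

First let $V$ be centered, with Poincaré constant at most $1$. Define symmetric tensors $A_l$ by
$$\frac{e^{\langle\theta,v\rangle}}{\mathbb Ee^{\langle\theta,V\rangle}}=\sum_l\langle A_l(v),\theta^{\otimes l}\rangle.$$
Then $\mathbb EA_l(V)=0$ for $l\ge1$. For a symmetric tensor $U$ with slices $U_i$, we have $\partial_i\langle U,A_l\rangle=\langle U_i,A_{l-1}\rangle$. The Poincaré inequality and induction give $\mathbb E\langle U,A_l(V)\rangle^2\le|U|^2$.

The cumulant tensor of order $l+1$ is the $l$-th derivative of the tilted mean. It sends $U$ to $l!\,\mathbb E[V\langle U,A_l(V)\rangle]$. Since $\mathrm{Cov}(V)\preceq I$, its operator norm is at most $l!$.

Now let $\nu$ be any tilt of $\mu$. The density $p$ of $\nu*N(0,2I)$ satisfies
$$-\nabla^2\log p(v)=\tfrac12I-\tfrac14\mathrm{Cov}(\nu_{1/2,v/2})\succeq\tfrac14I.$$
So it has Poincaré constant at most $4$. Gaussian convolution leaves cumulants of order at least $3$ unchanged. Rescaling the previous bound proves (A.1) for $l\ge2$. The case $l=1$ is tilt-stability.

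**Derivatives of the true model.** Put
$$M_j=\sum_{l\ge1}\frac{\sup_w\|D^ly_j^F\|_{op}}{l!\,\Lambda^l}.$$
Operator norms multiply under tensor products. By the Faà di Bruno formula and (A.1), the corresponding sum for $F_j=b_j\circ y_j^F$ is at most $\sum_{l\ge1}2^{l+1}M_j^l$. This is at most $8M_j$ when $M_j\le1/4$.

The linear map $w\mapsto\sqrt\tau\sum_{i<j}w_i$ has norm at most $\sqrt T$. By induction on $j$,
$$M_j\le\frac{\sqrt T}\Lambda+8\tau\sum_{i<j}M_i,\qquad\text{and hence}\qquad M_j\le\frac{\sqrt Te^{8T}}\Lambda=\frac18.$$
Thus $\|D^lF_j\|_{op}\le l!\Lambda^l$, and both Lipschitz bounds follow. As the target has dimension $d$, we also get $|D^lF_j|^2\le d(l\Lambda)^{2l}$.

**Truncation.** Let $F^{=q}$ be the degree-$q$ Hermite component of $F_j$. Then
$$\mathbb E_\gamma|D^lF_j|^2=\sum_qq(q-1)\cdots(q-l+1)\,\|F^{=q}\|^2.$$
For $q>m\ge2l$, the coefficient is at least $(q/2)^l$. Therefore
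$$\sum_{q>m}q\|F^{=q}\|^2\le2^lm^{1-l}d(l\Lambda)^{2l}\le md\,4^{-l}.\qquad∎$$

## B Typical Samples Are Good

We prove Lemma 4.6. The paths are drawn independently of the input, so the original points of $S$, together with their paths, are i.i.d.

Let $\mathcal E$ be the event that $\max_jZ_j\le2$ and $|x-\mathbb E_\mu x|\le B$. Lemma 3.5 and Chebyshev's inequality give $\Pr[\mathcal E^c]\le\eta/2$. Let $S_0$ consist of the points satisfying $\mathcal E$. Part 1 follows from Hoeffding's inequality.

Fix an accurate model. On $\{Z_j\le2\}$, the law of the real code is at most $2Q$. Hence $\Pr[\mathcal E,\ w\notin\mathcal G]\le6\delta$. Moreover,
$$f^\Psi=\Psi e_j+\Psi\,(x-b_j(y_j)).$$
Given the code, the second term has mean zero and second moment at most $|\Psi|^2$. The event $\{Z_j\le2,\ w\in\mathcal G\}$ is determined by the code. Lemma 4.5 therefore gives
$$\mathbb E\big[|f^\Psi-c_\Psi|^2\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}\big]\le2\,\mathbb E_Q\big[(|\Psi e_j-c_\Psi|^2+|\Psi|^2)\mathbf 1_{\mathcal G}\big]\le\tfrac23\kappa^2r^2.$$

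Let $\mathsf H(w)$ list the normalized Hermite polynomials of degree at most $m$, and set
$$U=\big((x-a_j(w))\otimes\mathsf H(w),\ 1\big)\,\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}.$$
On these events $|w|\le B$ and $|x-\mathbb E_\mu x|\le B$, and accuracy gives $\|a_j-\mathbb E_\mu x\|\le B$. So both the dimension and the norm of $U$ are $B^{O(m)}$.

For every test, $(f^\Psi-c_\Psi)\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}$ is a linear image of $U$. The matrix of that linear map has squared Frobenius norm at most $r^2+B^4$. It therefore suffices to estimate $\mathbb EUU^\top$ in operator norm, and $\Pr[\mathcal E,\ w\notin\mathcal G]$, each to within $\delta$.

By Hoeffding's inequality, this fails with probability at most $B^{O(m)}\exp(-|S|/B^{O(m)})$. There are only $\exp(B^{O(m)})$ accurate models on the grid. Since $|S|\ge\alpha B^{Cm}$ for a large constant $C$, a union bound finishes the proof. ∎

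## C Quasi-Polynomially Many Samples Are Necessary

We prove Theorem 1.4. Set
$$\mu_1=N(0,I/2),\qquad A=d^{1/10},\qquad p=\Big\lfloor\frac{\log d}{20\sigma^2}\Big\rfloor,\qquad n=\lfloor d^{p/30}\rfloor.$$
Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. Write $\phi_x=\phi(|x|^2/d)$ and $\hat x=x/|x|$. For an order-$p$ tensor $G$ with independent standard Gaussian entries, define
$$f(x)=A\phi_x\langle G,\hat x^{\otimes p}\rangle,\qquad q(x)=e^{f(x)-A^2\phi_x^2/2},\qquad Z=\mathbb E_{\mu_1}q,\qquad\mu_2=\frac{q\,\mu_1}Z.$$
Gaussian integration gives
$$\mathbb E_G\prod_iq(x_i)=\exp\Big(A^2\sum_{i<l}\phi_{x_i}\phi_{x_l}\langle\hat x_i,\hat x_l\rangle^p\Big).\tag{C.1}$$
Each of the next three properties holds with probability $1-o(1)$ over $G$.

**Tilt-stability.** A net argument bounds the multilinear form $G$ by $C\sqrt{dp\log p}$ on unit vectors. The function $\log q$ vanishes for $|x|^2\le d/8$. Differentiating twice gives
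$$\|\nabla^2\log q\|_{op}\le\frac{C\big(Ap^2\sqrt{dp\log p}+A^2\big)}d=o(1).$$
So both $\mu_1$ and $\mu_2$ are $1$-strongly log-concave.

**Normalization.** Two independent uniform unit vectors have inner product exceeding $d^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt d/2}$. By (C.1), $\mathbb EZ=1$ and
$$\mathrm{Var}Z\le2A^2d^{-p/4}+2e^{A^2-\sqrt d/2}\le d^{-p/5}.$$
Chebyshev's inequality gives $|Z-1|\le n^{-2}$.

**Separation.** Draw $x\sim\mu_1$ and put $y=x+\sigma g$. With probability $1-o(1)$ we have $\phi_x=\phi_y=1$ and
$$\langle\hat x,\hat y\rangle^p\ge\tfrac12e^{-p\sigma^2}\ge\tfrac12d^{-1/20}.$$
For such $x,y$, the variable $f(y)$ is $N(0,A^2)$. Reweighting the law of $G$ by $q(x)$ shifts its mean to at least $\frac12Ad^{1/20}$. By Markov's inequality, the set $\{f>Ad^{1/40}\}$ has mass $o(1)$ under $\mu_1^\sigma$ and $1-o(1)$ under $\mu_2^\sigma$.

**Indistinguishability.** Condition $G$ on these three properties, and draw $n$ points from $\mu_2$. Their joint density relative to $\mu_1^{\otimes n}$ is at most $1+o(1)$ times the right side of (C.1). This is $1+o(1)$ whenever all $|\langle\hat x_i,\hat x_l\rangle|\le d^{-1/4}$.

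By the two-point case of (C.1), that condition fails with probability at most $Cn^2e^{A^2-\sqrt d/2}=o(1)$. So the sample is $o(1)$-close in TV distance to $\mu_1^{\otimes n}$.

A randomly ordered sample of at most $n$ points from the two components is therefore $o(1)$-close to one that is independent of its labels. On average over $G$, every clustering algorithm misclassifies a $\frac12-o(1)$ fraction of the points as their number grows. ∎
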